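# On the gap between extensions and dialectical justification in monadic DEFLOG theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verheij characterized the existence and the number of extensions of a DEFLOG theory in terms of dialectical justification, and viewed this as a reduction of a global notion to a local one. This paper asks whether the local notion is the easier of the two. It studies *monadic* theories, which are given by finitely many sentence schemes over the natural numbers, with at most one index variable in each antecedent. The number of extensions of a monadic theory is computable. Dialectical justifiability, however, is Σ¹₁-complete, even for a fixed monadic theory with exactly one extension. A stricter notion of justification is shown to characterize the existence of extensions in the same way, while being decidable for all monadic theories.

## 1 INTRODUCTION

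An extension interprets all sentences of a theory at once, whereas a dialectical justification defends a single sentence. Verheij (2002) proved that a DEFLOG theory has an extension exactly when, in a suitable context, each of its sentences is dialectically justifiable or dialectically defeasible, and none is both. He regarded the step from the global notion to the local one as a reduction.

Several of his examples are infinite theories with finite descriptions. One consists of the sentences pᵢ and pⱼ → ×pᵢ for i < j, and has no extension. Another consists of the sentences pᵢ and pᵢ₊₁ → ×pᵢ, and has two. For theories written in this notation, one can ask whether the reduction leads to an easier problem.

It does not. Call such a theory monadic when no antecedent in its description contains two index variables. Both examples are monadic, as is every finite theory. The following will be shown.

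- The number of extensions of a monadic theory is computable. The set of n such that a sentence qₙ is justified in some extension is ultimately periodic.
- The set of n such that qₙ is dialectically justifiable can be any Σ¹₁ set, even when the monadic theory has exactly one extension.

The second result, which is the main theorem, depends on DEFLOG's ability to dispute conditionals. Dialectical justifiability is decidable for monadic theories in which no negated expression contains two variables. For finite theories it is Σ₂ᵖ-complete. Finally, the difficulty can be avoided: a stricter notion, called firmness, has the three properties on which Verheij's proof rests, and is decidable for all monadic theories.

The closest earlier work is that of Dimopoulos, Nebel and Toni (2002). They showed that admissibility can be harder than stability: in autoepistemic logic, credulous reasoning moves up one level of the polynomial hierarchy. For Dung's (1995) frameworks, credulous reasoning has the same complexity under the two semantics. It is NP-complete for finite frameworks, Π⁰₁-complete for computably finitary ones and Σ¹₁-complete for computable ones (see Andrews and San Mauro 2025). Baroni *et al.* (2013) give decision procedures for frameworks described by automata. I know of no earlier class for which the stable semantics is decidable while credulous reasoning of the admissibility type is undecidable.

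Two techniques are borrowed. Automata on infinite words have been applied to stable models before, e.g. by Cabalar and Demri (2011). The hard problem used below combines the checking of computations by two-head automata (cf. Rosenberg 1966) with Harel's (1986) recurrence problem.

## 2 DIALECTICAL ARGUMENTATION WITH SCHEMES

Sentences are built from elementary sentences by the dialectical negation × and the conditional →. Negation binds more tightly, and → associates to the right. The sentences χ and ×χ are *opposites*. The following notions are Verheij's, rephrased for a fixed theory (set of sentences) Δ.

(i) Supp(T) is the closure of T under Modus ponens. T *supports* φ if φ ∈ Supp(T), and *attacks* φ if it supports ×φ. T is *conflict-free* if it supports no pair of opposites.

(ii) An *argument* is a conflict-free subset of Δ. Arguments are *compatible* if their union is an argument. U(C) is the set of members of Δ that C does not attack. Thus C ⊆ U(C) for every argument C.

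(iii) An argument J *specifies an extension* if J = U(J). The sentences *justified* in the extension are those in Supp(J). Different sets J specify different extensions.

(iv) An argument C is *dialectically justifying* if it is compatible with every argument O ⊆ U(C). It is *admissible* if no argument O ⊆ U(C) attacks a member of C. A sentence is *dialectically justifiable* if some dialectically justifying argument supports it.

(v) An argument C, used as a context, *settles* Δ if, for each φ ∈ Δ, exactly one of φ and ×φ is supported by some dialectically justifying argument containing C.

Arguments that specify extensions are dialectically justifying, and dialectically justifying arguments are admissible. Verheij's theorem says that Δ has an extension if and only if some context settles it.

Now let the elementary sentences include families p₀, p₁, p₂, …, as well as unindexed symbols.

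(vi) A *scheme* is an expression formed like a sentence, whose indices are numerals or terms i + k, with i a variable and k a numeral. It may carry a side condition on its variables, written in the first-order language of (ℕ, <). A *schematic theory* is the set of instances of finitely many schemes.

(vii) A schematic theory is *monadic* if the antecedent of every conditional occurring in its schemes contains at most one variable.

For instance, pᵢ → qⱼ → ×(pᵢ → rⱼ) is permitted in a monadic theory, but (pᵢ → qⱼ) → r is not. In decision problems, a schematic theory is given by its schemes.

## 3 GLOBAL AND LOCAL INTERPRETATION OF MONADIC THEORIES

### 3.1 DEFINABILITY OF SUPPORT

Let Δ be monadic. The *length* of a sentence is its number of occurrences of connectives and elementary sentences. Lengths are bounded on Δ.

(i) If φ is α₁ → … → αₖ → ψ, with k ≥ 0, then ψ is a *tail* of φ, and α₁, …, αₖ are the *removed antecedents*. The tail is *proper* if k > 0. It is an *X-tail* if the removed antecedents all belong to X. The shortest tail of φ is its *head*.

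(ii) A sentence is *small* if it is an instance, side conditions ignored, of a subexpression of a scheme, where the subexpression has at most one variable. M is the set of small sentences. It contains all antecedents occurring in Δ.

(iii) A set X ⊆ M is *closed under* φ if it contains the small X-tails of φ. For T ⊆ Δ, put sm(T) = Supp(T) ∩ M.

*Proposition*
> For T ⊆ Δ, sm(T) is the least subset of M closed under all members of T, and Supp(T) is the set of sm(T)-tails of members of T.

*Proof:* The sm(T)-tails of members of T are supported by T, so sm(T) is closed under those members. Let X be any subset of M closed under them. If α and α → ψ are X-tails of members of T, then α is small, hence in X, and so ψ is such a tail too. These tails therefore include Supp(T), which gives sm(T) ⊆ X. Taking X = sm(T) gives the second claim. QED

Two facts about monadic second-order logic over (ℕ, <) will be used.

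- Truth of its sentences is decidable, and the subsets of ℕ that it defines are ultimately periodic (Büchi 1962).
- The number of tuples of sets satisfying a formula is finite, ℵ₀ or 2^ℵ₀, and can be computed from the formula (see Kuske and Lohrey 2008).

Below, *definable* means expressible in this logic by a formula computable from the schemes.

An instance of a subexpression is coded by that subexpression and a tuple of numbers. There are finitely many subexpressions, so quantification over their instances is first-order. Equality of two instances is either impossible or a conjunction of equations between index terms. A set X ⊆ M is coded by the finitely many sets {n | θ(n) ∈ X}, where θ ranges over the subexpressions with at most one variable. Each X has exactly one code, and being a code is definable.

Hence one can quantify over subsets of M, and the relations 'is in Δ', 'is an opposite of' and 'is an X-tail of' are definable. By the proposition, if T ⊆ Δ is definable from parameters, then so are sm(T), Supp(T) and the conflict-freeness of T. Quantification over arbitrary subsets of Δ is not available, since these code relations with several arguments.

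### 3.2 COUNTING THE EXTENSIONS

**Theorem**
> The number of extensions of a monadic theory is finite, ℵ₀ or 2^ℵ₀, and can be computed from its schemes. It is decidable whether a given sentence is justified in some extension. For each family q, the set of n such that qₙ is justified in some extension is ultimately periodic.

*Proof:* For A ⊆ M, define a set S(A) by the following condition:

> ψ ∈ S(A) if and only if ψ is an A-tail of some φ ∈ Δ with ×φ ∉ S(A).

Here ×φ is longer than ψ, and no sentence longer than all members of Δ can be in S(A). This is therefore a downward recursion on length with finitely many steps. It has a unique solution, which is definable from A. Put J(A) = {φ ∈ Δ | ×φ ∉ S(A)}.

Suppose that J specifies an extension, and let A = sm(J). By the proposition and the equation J = U(J), the set Supp(J) satisfies the recursion. So Supp(J) = S(A) and J = J(A).

Conversely, suppose that J(A) is conflict-free and that sm(J(A)) = A. By the proposition, Supp(J(A)) = S(A), so J(A) = U(J(A)).

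The extensions thus correspond bijectively to the sets A such that J(A) is conflict-free and sm(J(A)) = A. This condition is definable, and the two facts of section 3.1 give the theorem. QED

### 3.3 THE UNDECIDABILITY OF DIALECTICAL JUSTIFICATION

A set W ⊆ ℕ is Σ¹₁ if it can be defined by one existential set quantifier followed by an arithmetical condition. In the definition of dialectical justification it suffices to consider finite O, because derivations are finite. Dialectical justifiability in schematic theories is therefore Σ¹₁. The main theorem says that this bound cannot be improved.

**Theorem**
> From a definition of a Σ¹₁ set W, one can compute a monadic theory Δ with exactly one extension, such that for every n the following are equivalent:
>
> (a) n ∈ W;
>
> (b) qₙ is dialectically justifiable;
>
> (c) qₙ is supported by an admissible argument.
>
> Moreover, the empty context settles Δ if and only if W is empty. Each scheme has at most two variables, and each antecedent is an elementary sentence or the negation of one.

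The idea is as follows. An extension pools all its antecedents in one subset of M. A dialectical justification must instead withstand opposing arguments one at a time, and these need not be compatible with each other. It can be arranged that an argument supports at most one sentence xᵢ and at most one sentence yⱼ. Each opposing argument then stores a pair of numbers, which is enough to carry out a step of a computation.

The computations will be those of a deterministic *two-head automaton* reading an infinite word w = w(0)w(1)… over a finite alphabet. The automaton has finitely many states, including an initial state s° and a rejecting state r. A *configuration* is a triple κ = (s, i, j), and the *run* starts in κ° = (s°, 0, 0). For s ≠ r, the successor of (s, i, j) is (s′, i + d, j + d′), where (s′, d, d′) = δ(s, w(i), w(j)) is given by a finite table, with d, d′ ∈ {0, 1}.

The alphabet contains letters ♯ and ⋆. Call w *good* if ⋆ occurs in it infinitely often and the run on w never enters r.

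*Lemma*
> From a definition of a Σ¹₁ set W, one can compute an automaton such that every good word contains ♯, and n ∈ W if and only if w(n) = ♯ for some good word w.

*Proof:* By Kleene's normal form, there is a decidable relation R such that n ∈ W exactly when some infinite sequence of numbers has R(n, σ) for all its finite prefixes σ. Take a nondeterministic Turing machine, with a one-way infinite tape, that guesses such a sequence entry by entry. It tests each prefix, halts after a failed test, and passes through a state ⋆ after a successful one. Its initial state ♯ is never re-entered. Then n ∈ W exactly when some computation on input n visits ⋆ infinitely often.

Write a computation as a sequence of blocks with separators. Each block lists the tape, with the state inserted before the scanned cell. The first block is 1ⁿ♯ followed by a blank, and each later block is one symbol longer than its predecessor.

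The automaton sends one head across the first block to check its form. It then moves its heads through consecutive blocks and checks that each follows from the previous one by a step of the machine. This takes finite memory. It enters r at the first error. The good words are exactly the codes of computations that visit ⋆ infinitely often. QED

Fix such an automaton. The elementary sentences are g, z, the states, the families u, q, b, c, x, y, and two further families a and â for each letter a. Abbreviate

> e(s, i, j) = xᵢ → yⱼ → s.

The theory Δ has the following schemes.

1. g;  uᵢ;  uᵢ → ×g;  g → ⋆ⱼ → ×uᵢ for i ≤ j;  g → ♯ᵢ → qᵢ.
2. aᵢ and âᵢ for all letters a;  g → aᵢ → ×a′ᵢ and g → aᵢ → ×â′ᵢ for all letters a ≠ a′.
3. z;  u₀ → ×z.
4. z → b₀;  bᵢ → bᵢ₊₁;  ×bᵢ;  bᵢ → ×bᵢ₊₁ → xᵢ;  and the same four schemes with c and y in place of b and x.
5. e(s, i, j) for all states s;  ×e(s, i, j) for (s, i, j) ≠ κ°.
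6. s → xᵢ → yⱼ → âᵢ → â′ⱼ → ××e(s′, i + d, j + d′), whenever δ(s, a, a′) = (s′, d, d′).
7. r → ×g.

These schemes have the form required in the theorem. Two observations follow by inspection.

First, no member of Δ is a proper tail of a member of Δ. So a subset of Δ supports a member of Δ only by containing it.

Second, the only sentences that a subset of Δ can attack are g, z and those of the forms uᵢ, aᵢ, âᵢ, bᵢ, cᵢ, ×e(κ), and e(κ) with κ ≠ κ°. All other sentences are called *unattackable*.

*Proposition*

(i) *Uniqueness:* Δ has exactly one extension. It is specified by the set J₀ obtained from Δ by removing g, z and all e(κ) with κ ≠ κ°.

(ii) *Soundness:* If C is admissible and g ∈ C, then there is a good word w such that w(i) = a whenever aᵢ ∈ C.

(iii) *Completeness:* For each good word w there is a dialectically justifying argument that contains g and supports qₙ whenever w(n) = ♯.

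*Proof:* (i) Let T ⊆ Δ contain neither g nor z. Modus ponens then applies only to the conditionals uᵢ → ×g and u₀ → ×z, so

> Supp(T) ⊆ T ∪ {×g, ×z}.  (∗)

It follows that J₀ is conflict-free. It attacks all removed sentences, so it specifies an extension.

Let J specify any extension. It contains the unattackable sentences z → b₀ and ×b₀, so z ∉ J. Hence J attacks z, which requires u₀ ∈ J. Since u₀ → ×g is unattackable, g ∉ J. By (∗), J attacks no member of J₀, so J₀ ⊆ J. As J₀ attacks all other members of Δ, we have J = J₀.

(ii) The argument {uᵢ, uᵢ → ×g} attacks g, and its second member is unattackable. So C attacks every uᵢ. This has two consequences: ⋆ⱼ ∈ C for infinitely many j, and u₀ ∉ C, whence z ∈ U(C).

C cannot contain both aᵢ and a′ᵢ for a ≠ a′. Otherwise {g, aᵢ, g → aᵢ → ×a′ᵢ} would be an argument inside U(C) attacking a member of C. Let w(i) be the letter a with aᵢ ∈ C if there is one, and an arbitrary letter otherwise. Then ⋆ occurs infinitely often in w, and âᵢ ∈ U(C) for a = w(i).

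Let L(i, j) consist of the sentences

> z;  z → b₀;  bₖ → bₖ₊₁ for k < i;  ×bᵢ₊₁;  bᵢ → ×bᵢ₊₁ → xᵢ,

together with the corresponding sentences for c, y and j. This is an argument inside U(C), and it supports xᵢ and yⱼ.

We show by induction that e(κ) ∈ U(C) for every κ in the run on w. The sentence e(κ°) is unattackable. Suppose that e(κ) ∈ U(C), where κ = (s, i, j) has successor κ′. Put a = w(i) and a′ = w(j). Let O consist of L(i, j), e(κ), âᵢ, â′ⱼ and the instance of scheme 6 for this step. Then O ⊆ U(C).

The only negations supported by O are ×bᵢ₊₁, ×cⱼ₊₁ and ××e(κ′). Since O supports none of bᵢ₊₁, cⱼ₊₁ and ×e(κ′), it is an argument. It attacks ×e(κ′), so by admissibility ×e(κ′) ∉ C. As ×e(κ′) is not a proper tail of any member of Δ, C does not attack e(κ′). This completes the induction.

If the run reached a configuration κ = (r, i, j), then L(i, j) ∪ {e(κ), r → ×g} would be an argument inside U(C) attacking g. So w is good.

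(iii) Let C consist of:

- g, and all conditionals of Δ whose first antecedent is g;
- the sentences aᵢ with a = w(i);
- the sentences ×e(κ) with κ outside the run on w.

C supports qₙ whenever w(n) = ♯. It attacks all uᵢ, all aᵢ and âᵢ with a ≠ w(i), and all e(κ) with κ outside the run.

Let O ⊆ U(C) be an argument, and put T = O ∪ C. Then T contains none of the attacked sentences just listed, and so supports none of them. We show that T is conflict-free. The case O = ∅ shows that C is an argument, and the general case that it is dialectically justifying.

Consider the states and the sentences bᵢ, cᵢ, ×bᵢ, ×cᵢ, xᵢ, yᵢ, e(κ) and ××e(κ). Their derivations use only z, sentences âᵢ and e(κ), and instances of schemes 4 and 6. None of these premises is in C. So T supports one of these sentences only if O does.

If O supports xᵢ, it supports b₀, …, bᵢ and ×bᵢ₊₁. Being conflict-free, O therefore supports at most one xᵢ, and likewise at most one yⱼ. If O supports a state s, it must contain e(s, i, j) for these unique i and j, so (s, i, j) is in the run. In particular, T does not support r.

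Suppose that O supports ××e(κ′). Then it supports the five antecedents of an instance of scheme 6 with that head. By the previous paragraph, the configuration (s, i, j) of this instance is in the run. Its letters are w(i) and w(j), since the other hatted letters are not supported. So κ′ is in the run.

It remains to go through the sentences that could be both supported and attacked by T.

- No uᵢ is supported. Since r is not supported either, g and z are not attacked.
- The sentences aᵢ and âᵢ are attacked only for a ≠ w(i), and then they are not supported.
- A conflict at bᵢ or cᵢ would be a conflict of O.
- In a conflict at e(κ) or at ×e(κ), T contains ×e(κ), and O supports e(κ) or ××e(κ). In both cases κ is in the run. Then ×e(κ) is not in C, so it is in O, and O has a conflict.

Hence T is conflict-free. QED

*Proof of the main theorem:* Δ has exactly one extension by the uniqueness property. The lemma and completeness show that (a) implies (b), and (b) always implies (c). An admissible argument supporting qₙ contains g and ♯ₙ. By soundness there is then a good word with w(n) = ♯, so (c) implies (a).

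If W is not empty, both g and ×g are dialectically justifiable, the latter by J₀. So the empty context does not settle Δ.

If W is empty, there is no good word. Let C be dialectically justifying. By soundness, g ∉ C. Then C does not attack u₀, so z ∉ C, in view of the argument {u₀, u₀ → ×z}. By (∗), C attacks no ×e(κ), so it contains no e(κ) with κ ≠ κ°. Thus every dialectically justifying argument is contained in J₀. Since J₀ is itself dialectically justifying and supports exactly one of φ and ×φ for each φ ∈ Δ, the empty context settles Δ. QED

*Corollary*
> There is a monadic theory with exactly one extension whose dialectically justifiable sentences form a Σ¹₁-complete set. Some of these sentences have no hyperarithmetical dialectical justification, let alone a computable one. Among monadic theories with exactly one extension, it is Π¹₁-complete to decide whether the empty context settles the theory.

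*Proof:* Take W to be Σ¹₁-complete. Existential quantification over hyperarithmetical sets, applied to an arithmetical condition, gives a Π¹₁ condition (Kleene; see Sacks 1990). If every justifiable qₙ had a hyperarithmetical justification, W would thus be Π¹₁, which it is not.

The last problem is Π¹₁-hard because emptiness of Σ¹₁ sets is. When there is an extension, the empty context settles Δ exactly when there is no φ ∈ Δ with both φ and ×φ justifiable. This is a Π¹₁ condition. QED

The construction also shows that the theorem of section 3.2 needs the restriction on antecedents. Consider the theory with the schemes

> aᵢ;  aᵢ → ×a′ᵢ for a ≠ a′;  uᵢ;  uᵢ → ×uᵢ;  ⋆ⱼ → ×uᵢ for i ≤ j;  e(κ°);  e(r, i, j) → u₀;
>
> e(s, i, j) → aᵢ → a′ⱼ → e(s′, i + d, j + d′) whenever δ(s, a, a′) = (s′, d, d′).

An extension selects one letter at each position, and justifies exactly those e(κ) for which κ is in the resulting run. It must attack every uᵢ without supporting any. The extensions thus correspond to the good words. With two variables in an antecedent, the existence of an extension is therefore itself Σ¹₁-hard.

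## 4 DUNG THEORIES, FINITE THEORIES AND FIRM ARGUMENTS

### 4.1 RESTRICTING THE NEGATED EXPRESSIONS

Verheij represents Dung's frameworks by *Dung theories*, which consist of elementary sentences and sentences p → ×q with p and q elementary.[^1] In schematic Dung theories, each negated expression has at most one variable. The theory of the main theorem negates a conditional with two. That feature is indispensable.

[^1]: Verheij (2002, section 4) states that admissible and dialectically justifying arguments coincide for Dung theories. As stated, this fails: in {p, q, p → ×q} the argument {p} is admissible, but does not attack the incompatible argument {q, p → ×q}. The statement is not used here.

**Theorem**
> Dialectical justifiability is decidable for monadic theories in which every subexpression ×χ of a scheme has at most one variable.

*Proof:* All opposites that a subset of Δ can support are now small. So T ⊆ Δ is conflict-free exactly when sm(T) contains no opposites, and U(T) = {φ ∈ Δ | ×φ ∉ sm(T)}.

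Call γ ∈ Δ *safe for* a set U ⊆ Δ if O ∪ {γ} is conflict-free for every argument O ⊆ U. An argument C is dialectically justifying if and only if all its members are safe for U(C). Necessity is clear. For sufficiency, note that a conflict involves finitely many members of C. Since C ⊆ U(C), these can be added to O one at a time.

For X ⊆ M without opposites, let O(X) be the set of members of U under which X is closed. This is an argument, since sm(O(X)) ⊆ X. Every argument O ⊆ U is contained in O(sm(O)). It thus suffices to test safety against the sets O(X), so safety is definable whenever U is.

For P ⊆ M, let C(P) be the set of γ ∈ Δ such that P is closed under γ and γ is safe for {φ ∈ Δ | ×φ ∉ P}. If P contains no opposites and sm(C(P)) = P, then C(P) is dialectically justifying.

Conversely, let C be dialectically justifying and put P = sm(C). Then P contains no opposites, C ⊆ C(P), and P ⊆ sm(C(P)) ⊆ P. Quantification over C can therefore be replaced by quantification over P, and justifiability is definable. QED

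### 4.2 FINITE THEORIES

For a finite theory, Supp is computable in polynomial time, so the existence of an extension is in NP. Here too the local problem is harder, unless the polynomial hierarchy collapses.

**Theorem**
> For finite theories, given as lists of sentences, dialectical justifiability is Σ₂ᵖ-complete.

*Proof:* For membership, guess C and check all O ⊆ U(C).

For hardness, let F be a conjunction of clauses K₁, …, Kₘ over disjoint sets of variables X and Y. It is Σ₂ᵖ-complete to decide whether some assignment to X has no completion satisfying F. Form the theory consisting of:

- g and z;
- for each literal ℓ over X, with complement ℓ′, the elementary sentences p(ℓ) and t(ℓ), and the conditionals p(ℓ) → ×p(ℓ′) and p(ℓ) → ×t(ℓ′);
- for each y ∈ Y, the sentences z → y and ×y;
- the sentences t(ℓ) → kₕ for ℓ ∈ Kₕ, where t(y) stands for y and t(¬y) for ×y when y ∈ Y;
- k₁ → … → kₘ → ×g.

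Suppose that an assignment σ to X has no satisfying completion. Let C consist of g and, for each ℓ true under σ, the sentence p(ℓ) with its two conditionals. Let O ⊆ U(C) be an argument. For literals ℓ over X, the set O ∪ C attacks p(ℓ) and t(ℓ) only when ℓ is false, and then it supports neither. A conflict at some y ∈ Y would be a conflict of O. A conflict at g would require O to support every kₕ. The literals ℓ with t(ℓ) supported by O would then be consistent, agree with σ and meet every clause, which is impossible. So C dialectically justifies g.

Conversely, let C dialectically justify g, so that g ∈ C. By admissibility, C never contains both p(ℓ) and p(ℓ′). Hence there is an assignment σ to X such that t(ℓ) ∈ U(C) for all ℓ true under σ. Suppose that σ had a satisfying completion. Take these t(ℓ), the sentence z, the sentences z → y for true y and ×y for false y, and the sentences in the last two items of the list. They form an argument inside U(C) that attacks g, a contradiction. QED

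### 4.3 FIRM ARGUMENTS

Both hardness proofs exploit the fact that an objection may be ignored when it contradicts itself. This suggests a stricter notion.

(i) A *derivation from* T is a finite tree of Modus ponens steps with leaves in T. A *clash from* T is a pair of derivations from T whose conclusions are opposites.

(ii) An argument C is *firm* if no clash from U(C) has a leaf in C. A sentence is *firmly justifiable* if some firm argument supports it.

For example, in the theory {g, z, z → y, ×y, y → ×y → ×g} the argument {g} is dialectically justifying, but not firm.

*Proposition*

In every theory, firm arguments are dialectically justifying, and in Dung theories the converse holds. In every theory, firmness has Verheij's three properties:

(i) *Localization:* An argument that specifies an extension is firm.

(ii) *Union:* The union of a compatible collection of firm arguments is firm.

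(iii) *Separation at the base:* In an incompatible collection of firm arguments, one argument attacks a member of another.

*Proof:* Let C be firm and let O ⊆ U(C) be an argument. A clash from O ∪ C would be a clash from U(C) with a leaf in C. So C is compatible with O.

In a Dung theory, the leaves of a clash form a set {p, q, p → ×q}, whose proper subsets are conflict-free. If this set lies in U(C) and has a member in C, deleting that member leaves an argument inside U(C) that is incompatible with C.

Localization holds because there is no clash from J = U(J). Union holds because U(C) shrinks as C grows. For separation, take a minimal incompatible subcollection, which is finite. Let C be one of its arguments and O the union of the others. Then O is an argument incompatible with C, so O is not contained in U(C). QED

Verheij's theorem therefore holds with 'firm' in place of 'dialectically justifying', by his gluing argument. An argument that specifies an extension is a settling context. Conversely, the firm arguments containing a settling context are compatible by separation. The members of Δ supported by their union then specify an extension.

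**Theorem**
> Firm justifiability is in NP for finite theories, given as lists, and is decidable for all monadic theories.

*Proof:* Call a sentence *marked* if it has a derivation from U(C) with a leaf in C. An argument C is firm exactly when no marked sentence has an opposite in Supp(U(C)). In a finite theory, both Supp(U(C)) and the marked sentences can be computed by forward chaining. This gives the first claim.

Let Δ be monadic, and fix P, V, Y ⊆ M with P ⊆ V. For any C ⊆ Δ, let U′(C) be the set of φ ∈ Δ such that ×φ is not a P-tail of a member of C. Call a sentence *clear for* C if it has no opposite among the V-tails of members of U′(C), and belongs to Y in case it is small. Define

> Γ(C) = {γ ∈ Δ | P is closed under γ, and all V-tails of γ are clear for C}.

Consider two conditions on C.

(A) V is closed under all members of U′(C), and every V-tail of such a member with a removed antecedent in Y is clear for C.

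(B) C ⊆ Γ(C).

We claim that C is firm if and only if (A) and (B) hold for P = sm(C) and some V and Y as above. For this P, we have U′(C) = U(C).

If C is firm, take V = sm(U(C)), and let Y be the set of small marked sentences. The V-tails of members of U(C) then form Supp(U(C)), so all marked sentences are clear. The tails required to be clear in (A) and (B) are marked, and the closure requirements hold by section 3.1.

Conversely, assume (A) and (B). First, C ⊆ U(C). Otherwise take a longest γ ∈ C outside U(C). Then ×γ is a P-tail, hence a V-tail, of a longer member of C, which lies in U(C). So γ is not clear, contrary to (B).

Next, use induction on derivations from U(C). Every conclusion is a V-tail of a member of U(C). If the derivation has a leaf in C, its conclusion is moreover a V-tail of a member of C, or a V-tail of a member of U(C) with a removed antecedent in Y, and is therefore clear. Indeed, consider a step from α and α → ψ to ψ. The sentence α is small, so α ∈ V. If the leaf lies in the derivation of α → ψ, the property passes to ψ. If it lies in the derivation of α, then α is clear, so α ∈ Y.

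Thus no clash from U(C) has a leaf in C. Since C ⊆ U(C), it also follows that C is conflict-free. This proves the claim.

As C grows, U′(C) shrinks and more sentences become clear. So Γ is monotone, and (A) is preserved by enlarging C. Let C* be the greatest fixed point of Γ. Suppose that C is firm, with P, V and Y as in the claim. Then C ⊆ C*, so C* satisfies (A) and (B). Also P = sm(C) ⊆ sm(C*) ⊆ P. Hence C* is firm.

Consequently, a sentence is firmly justifiable exactly when there are P, V and Y, with P ⊆ V, for which C* satisfies (A), has sm(C*) = P and supports the sentence. It remains to show that C* is definable from P, V and Y.

Whether γ ∈ Γ(C) depends on C only through the question which φ ∈ Δ with a tail opposite to a tail of γ lie in U′(C). For each such φ, that is determined by the members of C with head ×φ. There are two cases.

- The head of φ is the negation of a tail of γ. Then ×φ is longer than the head of γ.
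- The head of γ is ×χ, where χ is a tail of φ. Then ×φ is longer than the head of γ, unless φ = χ.

So membership of γ depends only on the members of C with longer heads and, if γ has head ×χ, on the single truth value of 'χ ∈ U′(C)'.

Consider the decreasing sequence Δ, Γ(Δ), Γ²(Δ), …. Suppose that it is constant from stage t on the sentences with heads longer than ×χ. From that stage, the truth value of 'χ ∈ U′(C)' determines its own next value, and it can change only from false to true. It is therefore constant from stage t + 1, and the sequence is constant on the sentences with head ×χ from stage t + 2. Elementary heads need only one step.

If N bounds the lengths in Δ, it follows that C* = Γ²ᴺ(Δ), which is definable. QED

## 5 CONCLUSION

For monadic theories, the existence and multiplicity problems have an algorithmic solution. Verheij's characterization connects them to a notion that is Σ¹₁-complete, even when the extension is unique and known. The local notion has to take account of opposing arguments that belong to no extension, and these can carry out computations of which the extensions show no trace.

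The number of variables marks the limits of this phenomenon. With at most one variable in each antecedent and each negated expression, both notions are decidable. Two variables under a negation make the local notion undecidable, and two in an antecedent do the same for the global one.

The gluing argument itself does not require this complexity. Firm arguments have localization, union and separation at the base, agree with dialectically justifying arguments on Dung theories, and give a decidable local notion for every monadic theory.

## References

Andrews, U. and San Mauro, L. (2025). Complexity in finitary argumentation (extended version). arXiv:2508.16986.

Baroni, P., Cerutti, F., Dunne, P.E. and Giacomin, M. (2013). Automata for infinite argumentation structures. *Artificial Intelligence* 203.

Büchi, J.R. (1962). On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*. Stanford University Press.

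Cabalar, P. and Demri, S. (2011). Automata-based computation of temporal equilibrium models. *LOPSTR 2011*.

Dimopoulos, Y., Nebel, B. and Toni, F. (2002). On the computational complexity of assumption-based argumentation for default reasoning. *Artificial Intelligence* 141.

Dung, P.M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77.

Harel, D. (1986). Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM* 33.

Kuske, D. and Lohrey, M. (2008). First-order and counting theories of ω-automatic structures. *Journal of Symbolic Logic* 73.

Rosenberg, A.L. (1966). On multi-head finite automata. *IBM Journal of Research and Development* 10.

Sacks, G.E. (1990). *Higher Recursion Theory*. Springer.

Verheij, B. (2002). On the existence and multiplicity of extensions in dialectical argumentation. arXiv:cs/0207067.
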